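# On the Absence of Spurious Solutions for Learning Linear DAGs with Soft Constraints and Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous optimization is widely used to learn linear Directed Acyclic Graphs (DAGs). Its recovery guarantees either concern global minimizers, which a local solver need not find, or require prior knowledge such as equal noise variances. We study all stationary points of the GOLEM score, a Gaussian likelihood with an $\ell_1$ penalty and a soft DAG penalty, on standardized data with unknown noise variances. Suppose the weight matrix has small constant spectral norm and its weight is spread over many edges that form few short cycles. Then every stationary point in a convex region containing zero and the truth recovers all but a small fraction of the directed edges. This covers random DAGs with degree up to $o(\sqrt d)$. For bounded-degree DAGs with weak edges, no short cycles and $m\ge2$ parents per non-source, a small ridge term makes recovery exact from $O(\log d)$ samples. When the weights are comparable, the coefficient of the DAG penalty has the sharp threshold $(m-1)/2$: below it every stationary point in the region is correct, and above it a spurious local minimum appears. Under a hard DAG constraint, every acyclic orientation of the skeleton is a local minimum.

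## 1 Introduction

Score-based structure learning looks for a sparse DAG that fits the data. Zheng et al. [23] turned this search into continuous optimization under a smooth, hard acyclicity constraint (NOTEARS). Ng, Ghassami and Zhang [16] proposed GOLEM, which uses the likelihood of a possibly cyclic model and treats sparsity and acyclicity as soft penalties. They argued that the resulting problem is much easier to solve.

Beyond two variables, the theorems of [16] concern global minimizers and count edges. The algorithm uses an $\ell_1$ penalty and stops at a stationary point. This gap matters most when the noise variances are unknown. Continuous methods deteriorate once the data are standardized [19], and the likelihood with nonequal variances is prone to poor local solutions [17]. It has therefore been unclear whether a gradient method can provably orient edges when the variances carry no information.

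We show that it can, and that the softness of the DAG constraint is essential. Our contributions are:

- We bound the error of every stationary point of the GOLEM score with nonequal variances on a convex region (Theorem 1). For random DAGs with random edge signs, growing degree and small constant signal strength, every such point has nearly all edges right (Corollary 1).
- For a class of bounded-degree DAGs, we prove exact recovery at every stationary point and locate the value of the DAG penalty at which this property is lost (Theorem 2, Corollary 2).
- On the same instances, we show that a hard DAG constraint creates exponentially many local minima. We also show that the soft score orients nothing if its log-determinant term is removed (Theorem 3).

All results require weak dependence between variables. They do not cover the large weights used in the simulations of [16], and we report no experiments.

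Section 2 gives the model and earlier work. Section 3 states the main results, Section 4 discusses the role of each term and the computational cost, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Linear DAG Model

Let $X=B^{*\top}X+N$ in $\mathbb R^d$, where $N$ has independent centered entries with a positive diagonal covariance matrix $\Omega^*$. The DAG $G$ has an edge $i\to j$ when $B^*_{ij}\ne0$. We rescale every variable to unit variance. Thus $B^*$ contains the standardized weights, and

$$\Sigma=(I-B^*)^{-\top}\Omega^*(I-B^*)^{-1}$$

is the correlation matrix. The learner sees only the sample correlation matrix $\hat\Sigma$, so the original units play no role. Our theorems are deterministic given

$$\varepsilon=\|\hat\Sigma-\Sigma\|_{\max}.$$

For $n\gtrsim\log d$ Gaussian samples, $\varepsilon=O(\sqrt{\log d/n})$ with high probability.

We write $\mathsf{PA}_j$, $\mathsf{CH}_j$ and $\mathsf{NE}_j$ for the parents, children and neighbors of $j$. A source is a node without parents. Let $\operatorname{cyc}(G)$ be the number of cycles of length 3 or 4 in the skeleton.

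All candidate matrices $B$ have zero diagonal, and $B_j$ is the $j$th column. The norms $\|B\|_1$ and $\|B\|_{\max}$ are entrywise, $\|B\|$ is the spectral norm, and $\|B\|_\diamond$ is the largest $\ell_1$ norm of a row or column.

### 2.2 The GOLEM Score

For a correlation matrix $C$, put $v_j(B;C)=(e_j-B_j)^\top C(e_j-B_j)$. Up to a constant, the negative log-likelihood with the noise variances profiled out is

$$\mathcal L(B;C)=\frac12\sum_j\log v_j(B;C)-\log|\det(I-B)|.$$

With $h(B)=\operatorname{tr}e^{B\circ B}-d$, we study

$$\mathcal S(B)=f(B)+\lambda_1\|B\|_1,\qquad f(B)=\mathcal L(B;\hat\Sigma)+\lambda_2h(B)+\frac\mu2\|B\|_F^2 .$$

For $\mu=0$ this is GOLEM-NV [16] on standardized data. A graph is obtained by thresholding $|B_{ij}|$.

### 2.3 Existing Guarantees

Consistency of global minimizers of penalized likelihoods is known in many settings [7, 8, 12, 16, 21]. Varando [22] observed empirically that an $\ell_1$-penalized likelihood can learn DAGs with no acyclicity term.

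Two results on optimization are closest to ours. Deng et al. [6] prove global convergence of a homotopy method for two variables with equal noise variances. Rey et al. [20] obtain a benign population landscape for nonnegative weights under an acyclicity constraint. We know of no earlier recovery guarantee for the stationary points of a score that uses neither variance nor sign information.

Combinatorial algorithms have guarantees under equal variances [4, 9, 18] or strong faithfulness [11]. In the setting of Section 3.2, tests on triples of variables would also recover the graph. Our question is what continuous optimization finds.

The use of convex side constraints to control all stationary points follows Loh and Wainwright [14]. The quadratic identity in Step 2 of Appendix B is adapted from low-rank matrix recovery [10]. The induction from sinks in Appendix C is in the spirit of Chickering [5].

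## 3 Stationary Points under Soft Constraints

### 3.1 Graphs with Large Degree

**Assumption 1 (Spread Weights).** The skeleton has maximum degree at most $k$. For some $\rho\le1/10$, the matrix $B^*$ belongs to

$$\mathcal B=\Big\{B:\ \|B\|\le\rho,\ \ \|B\|_{\max}\le\rho/\sqrt k,\ \ \max_j\|B_j\|_1\le\rho\sqrt k\Big\}.$$

This convex set carries no information about directions: it contains $0$, $B^*$ and the reversed matrix $B^{*\top}$. We measure stationarity on it by

$$\operatorname{gap}(B)=\max_{B'\in\mathcal B}\big\{\langle\nabla f(B),B-B'\rangle+\lambda_1\|B\|_1-\lambda_1\|B'\|_1\big\}.$$

A point is stationary if its gap is zero. This includes all local minimizers of $\mathcal S$ on $\mathcal B$, also those on the boundary.

**Theorem 1.** *Suppose Assumption 1 holds and $k\varepsilon\le1/20$. Let $\mu=0$, $\lambda_2\ge0$ and $\lambda_1=\eta\rho^2/\sqrt k$ with $0<\eta\le1$. There is an absolute constant $c_0$ such that every $B\in\mathcal B$ satisfies*

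$$\|B-B^*\|_F^2\le c_0\sqrt\xi\,\rho^2d,$$

*where*

$$\xi=\eta+\frac{\rho+k^{-1/2}}{\eta}+\frac{\lambda_2}{k}+\frac{\operatorname{cyc}(G)}{dk^2}+\frac{k\varepsilon}{\rho^4}+\frac{\operatorname{gap}(B)}{\rho^4d}.$$

When $\|B^*\|_F^2$ is of order $\rho^2d$, this is a bound on the relative error. No faithfulness assumption is made, triangles are allowed, and $\lambda_2$ may be zero. The proof also applies when the true graph has directed cycles of length at least three.

Consider the following rescaled version of the simulation design in [16]. Join each pair of nodes independently with probability $q/d$, and orient the edges by a fixed order. Draw raw weights independently and uniformly from $\frac a{\sqrt q}([-1,-\frac14]\cup[\frac14,1])$. Let the noise be Gaussian with arbitrary standard deviations in $[1,2]$, and record each variable in arbitrary units.

**Corollary 1.** *For every $\gamma>0$ there is $a_0>0$ such that the following holds for each fixed $a\in(0,a_0]$. Suppose*

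$$\log d\ll q\ll\sqrt d,\qquad n\gg q^2\log d,\qquad \lambda_2\ll q .$$

*Use Theorem 1 with $k=\lceil2q\rceil$, $\rho=c_1a$ and $\eta=\sqrt\rho$, where $c_1$ is an absolute constant. With probability tending to one, every stationary point, thresholded at $a/(24\sqrt q)$, has structural Hamming distance at most $\gamma dq$ from $G$.*

The graph has about $dq/2$ edges. The share of variance that a typical node receives from its parents is of order $a^2$ and does not vanish as $d$ grows.

### 3.2 Exact Recovery and a Sharp Threshold

For bounded degree we can control each entry separately.

**Assumption 2 (Weak Edges).** The skeleton has maximum degree at most $k$, and $b/\kappa\le|B^*_{ij}|\le b$ on every edge. For some $\delta>0$,

$$b^2/\delta\le\lambda_1\le\delta^2b,\qquad 0\le\mu\le\delta b^2,\qquad \varepsilon\le\delta^2b^2 .$$

Such a $\lambda_1$ exists when $b\le\delta^3$. The bound on $\varepsilon$ holds with high probability for $O((\delta b)^{-4}\log d)$ Gaussian samples. Limits on the strength of dependence are also used for $\ell_1$ selection of undirected graphs [15].

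**Assumption 3 (Collider Assumption).** We have $\operatorname{cyc}(G)=0$, and every non-source has at least $m\ge2$ parents.

Call $B$ *nearly stationary* if some $Z\in\partial\|B\|_1$ satisfies $|\partial_{ij}f(B)+\lambda_1Z_{ij}|\le\delta^2b^3$ for all $i\ne j$. From now on, graphs are thresholded at $b/(2\kappa)$.

**Theorem 2.** *Fix $k$, $\kappa$ and $\lambda_2\ge0$. There are $\tau,\delta_0>0$, depending only on these, with the following properties. Suppose Assumption 2 holds with $\delta\le\delta_0$ and $\mu=\delta b^2$, and consider the region $\|B\|_\diamond\le\tau$.*

*(a) Suppose Assumption 3 holds and $\lambda_2<\frac{m-1}2\min\{1,8/\kappa^2\}$. Then every nearly stationary point in the region satisfies $\|B-B^*\|_{\max}\le2\delta^{2/3}b$, and its graph is $G$.*

*(b) Suppose Assumption 3 holds and $\lambda_2>\frac{m-1}2$. If some node has exactly $m$ parents, all of them sources, then the region contains a local minimizer in which these $m$ edges are reversed.*

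*(c) The condition $m\ge2$ cannot be dropped. For $\kappa^2=8$ there is a weighted four-node polytree for which, whatever $\lambda_2$ was fixed, the region contains a local minimizer that reverses a v-structure.*

The first non-source in a topological order has only sources as parents. Parts (a) and (b) therefore give the following.

**Corollary 2.** *In the setting of Theorem 2, suppose that $\kappa^2\le8$, $\operatorname{cyc}(G)=0$, $G$ has an edge, and every non-source has exactly $m\ge2$ parents. If $\lambda_2<(m-1)/2$, every stationary point in the region yields $G$. If $\lambda_2>(m-1)/2$, some local minimizer yields a graph that is not Markov equivalent to $G$.*

The threshold depends on neither the dimension nor the weights. The value $\lambda_2=5$ used in [16] exceeds it for $m\le10$.

## 4 The Role of Each Term

### 4.1 The Likelihood Orients the Edges

Both proofs start from the following identities.

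**Lemma 1.** *Let $W=I-B$ be invertible and let all $v_j=v_j(B;C)$ be positive. Put $\Omega=\operatorname{diag}(v_j)$, $R=C-W^{-\top}\Omega W^{-1}$ and $\Gamma=\nabla\mathcal L(B;C)$. Then $\operatorname{diag}(W^\top RW)=0$, and for $i\neq j$,*

$$\Gamma_{ij}=-\frac{(CW)_{ij}}{v_j}+(W^{-1})_{ji}=-\frac{(RW)_{ij}}{v_j},\tag{1}$$

$$v_j\Gamma_{ij}-v_i\Gamma_{ji}=(RB)_{ij}-(RB)_{ji}.\tag{2}$$

The intuition is as follows. To first order, the likelihood fixes only the sum $B_{ij}+B_{ji}$. The $\ell_1$ penalty selects the skeleton and gives these two entries the same sign. What remains is the fraction of each edge assigned to each direction.

By (2), this fraction responds to the residual covariances between nodes at distance two, which is where v-structures are visible. An edge can thus turn continuously, passing through a two-cycle. The DAG penalty puts a barrier on that path.

### 4.2 Connection with NOTEARS and Least Squares

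**Theorem 3.** *Fix $k,\kappa,\lambda_2$, and suppose Assumption 2 holds with $\delta$ small enough.*

*(a) Under the hard constraint $h(B)=0$, every acyclic orientation of the skeleton is the support of a local minimizer of $\mathcal S$. This remains true if $\mathcal L$ is replaced by the least squares loss $\frac12\sum_jv_j$.*

*(b) If the log-determinant is deleted from the soft score, every stationary point with $\|B\|_\diamond\le1/10$ returns each edge in both directions.*

Every orientation of a spanning tree extends to an acyclic orientation. A connected skeleton therefore gives at least $2^{d-1}$ local minima in (a). This includes instances on which, by Theorem 2(a), the soft score has no incorrect stationary point in the same region. Part (a) depends only on the feasible set, so it applies to every exact description of acyclicity, including that of DAGMA [3].

### 4.3 Computational Complexity

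**Proposition 1.** *(a) In Theorem 1, proximal gradient descent on $\mathcal B$ reaches gap at most $g$ from any starting point within $\operatorname{poly}(d,\lambda_2,1/g)$ iterations.*

*(b) In Theorem 2, unconstrained proximal gradient descent from $B=0$, with a small constant step size, stays in the region $\|B\|_\diamond\le\tau$. It reaches a nearly stationary point within $O(d(\delta b)^{-4})$ iterations.*

In (a) the proximal step is a convex problem. In (b) it is entrywise soft thresholding, and an iteration costs $O(d^3)$.

## 5 Conclusion

For the weakly dependent models studied here, a gradient method on the GOLEM score learns edge directions from correlations alone. The $\ell_1$ penalty finds the skeleton, and the likelihood orients it by moving through cyclic models. A mild DAG penalty does no harm, while a strong or hard one creates spurious solutions.

Several questions remain. The bound in Theorem 1 does not tend to zero for fixed $\rho$. Theorem 2 uses a ridge term that GOLEM does not have. Our constants are not optimized. The main open problem is the case of strong edges, where the $\ell_1$ penalty need not select the skeleton.

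# Appendices

## A Proof of Lemma 1 and Basic Estimates

The derivative of $v_j$ in $B_{ij}$ is $-2(CW)_{ij}$, and that of $-\log|\det W|$ is $(W^{-1})_{ji}$. Since $RW=CW-W^{-\top}\Omega$, this gives (1). The matrix $W^\top RW=W^\top CW-\Omega$ has zero diagonal. Finally, $v_j\Gamma_{ij}=-R_{ij}+(RB)_{ij}$ and $R$ is symmetric, which gives (2). ∎

Throughout the proofs, $A=B^*+B^{*\top}$. We also use

$$\partial_{ij}h(B)=2B_{ij}H_{ji},\qquad H=e^{B\circ B}.$$

Suppose $\|B^*\|\le\rho\le1/10$. The Neumann series gives $\|\Sigma-\Omega^*\|\le2.4\rho\|\Omega^*\|$. Comparing diagonals yields $\|\Omega^*-I\|\le3.2\rho$. Hence $\|\Sigma-I\|=O(\rho)$ and $\Sigma\succeq0.56I$. For $\|B\|\le\rho$,

$$v_j(B;\Sigma)=1-2((\Sigma-I)B)_{jj}+B_j^\top\Sigma B_j=1+O(\rho^2).\tag{3}$$

Taking $B=B^*$ shows that $\|\Omega^*-I\|=O(\rho^2)$.

## B Proofs of Theorem 1 and Corollary 1

In this appendix, $O(\cdot)$ hides absolute constants. Put

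$$\Delta=B-B^*,\qquad b=\rho/\sqrt k,\qquad U=\rho^2\sqrt d,$$

so that $U^2=dk^2b^4$. Since $\|\Delta\|_F^2\le4\rho^2d$, we may assume that $\xi$ is below any fixed absolute constant. Note that $\eta$, $\rho$ and $1/k$ are at most $\xi$.

### Proof of Theorem 1

**Step 1: Removing the sampling error and the DAG penalty.** Let $W=I-B$. The columns of $W$ and $\Delta$ have $\ell_1$ norm at most $2\sqrt k$. Replacing $\hat\Sigma$ by $\Sigma$ therefore changes each of $W_j^\top\hat\Sigma W_j$ and $\Delta_j^\top\hat\Sigma W_j$ by at most $4k\varepsilon$. In particular, $v_j(B;\hat\Sigma)\ge1/3$. By (1), the replacement changes $\langle\nabla\mathcal L,\Delta\rangle$ by $O(dk\varepsilon)$.

The row sums of $B\circ B$ are at most $\rho^2$, so

$$|\langle\nabla h,\Delta\rangle|\le4b^2\sum_{i\ne j}H_{ji}\le4b^2d(e^{\rho^2}-1)=O(U^2/k).$$

Take $B'=B^*$ in the definition of the gap. With $\Gamma=\nabla\mathcal L(B;\Sigma)$, we obtain

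$$\langle\Gamma,\Delta\rangle+\lambda_1(\|B\|_1-\|B^*\|_1)\le O(\xi)U^2.\tag{4}$$

**Step 2: The likelihood term.** Use Lemma 1 with $C=\Sigma$. Set

$$W_*=I-B^*,\qquad \Theta=W\Omega^{-1}W^\top,\qquad E=\Theta-\Sigma^{-1},\qquad D=\Omega^{-1}-(\Omega^*)^{-1}.$$

By (3), $\|D\|=O(\rho^2)$. Since $R=\Sigma E\Theta^{-1}$ and $\operatorname{diag}(W^\top RW)=0$,

$$\|R-E\|_F+\|\operatorname{diag}E\|_F=O(\rho)\|E\|_F.\tag{5}$$

By (1) and the symmetry of $R$,

$$2\langle\Gamma,\Delta\rangle=2\langle RW\Omega^{-1},W-W_*\rangle=\big\langle R,\ E-W_*DW_*^\top+\Delta\Omega^{-1}\Delta^\top\big\rangle .$$

We have $\langle R,WDW^\top\rangle=0$. Both $WDW^\top-W_*DW_*^\top$ and $\Delta(\Omega^{-1}-I)\Delta^\top$ have spectral norm $O(\rho^3)$, hence Frobenius norm $O(\rho U)$. Also $\|\Delta\Delta^\top\|_F\le4U$. Thus

$$2\langle\Gamma,\Delta\rangle=\langle E,E+\Delta\Delta^\top\rangle+O(\rho)(\|E\|_F^2+U^2).\tag{6}$$

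Expanding the two precision matrices gives

$$E=D-(\Delta+\Delta^\top)+BB^\top-B^*B^{*\top}+E',\qquad \|E'\|_F=O(\rho U).\tag{7}$$

In particular, $\|\Delta+\Delta^\top\|_F\le\|E\|_F+O(U)$.

**Step 3: Rounding to a fractional orientation.** For each pair $i<j$, let

$$T=B_{ij}+B_{ji},\qquad \nu=|B_{ij}|+|B_{ji}|-|T|.$$

If the two entries have opposite signs, move each toward zero by $\nu/2$. The pair now equals $(xT,(1-x)T)$ for some $x\in[0,1]$. Define

$$(\bar B_{ij},\bar B_{ji})=(xA_{ij},(1-x)A_{ij}),\qquad Q=B-\bar B,\qquad \bar\Delta=\bar B-B^*.$$

The matrix $\bar B$ is supported on the skeleton and has entries at most $b$ in absolute value. The matrix $\bar\Delta$ is skew-symmetric.

We have $|Q_{ij}|+|Q_{ji}|\le\nu+|T-A_{ij}|$. The pair contributes $\nu+|T|-|A_{ij}|$ to $\|B\|_1-\|B^*\|_1$. Off the skeleton, this is at least $|Q_{ij}|+|Q_{ji}|$. On the skeleton, it is at least that quantity minus $2|T-A_{ij}|$. By Cauchy–Schwarz,

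$$\|B\|_1-\|B^*\|_1\ge\|Q\|_1-\sqrt{dk}\,\|\Delta+\Delta^\top\|_F .$$

Write $\|Q\|_1=s\,dkb$, where $0\le s\le2$. Then

$$\lambda_1\|Q\|_1=\frac\eta\rho sU^2,\qquad \lambda_1\sqrt{dk}=\eta U,\qquad \|Q\|_F^2\le2b\|Q\|_1=2s\rho^2d.\tag{8}$$

Insert these bounds and (6) into (4). We first get $\|E\|_F^2\le O(U)\|E\|_F+O(U^2)$, so $\|E\|_F=O(U)$. The same inequality then gives

$$\frac12\langle E,E+\Delta\Delta^\top\rangle+\frac\eta\rho sU^2\le O(\xi)U^2.\tag{9}$$

**Step 4: Reduction to single nodes.** We bound from below

$$\langle E,E+\Delta\Delta^\top\rangle=\|E+\tfrac12\Delta\Delta^\top\|_F^2-\tfrac14\|\Delta\Delta^\top\|_F^2.\tag{10}$$

Let $\Pi$ be the set of ordered pairs of distinct nonadjacent nodes with exactly one common neighbor. Define

$$P_j=\bar B_j\bar B_j^\top-B_j^*B_j^{*\top}+\tfrac12\bar\Delta_j\bar\Delta_j^\top .$$

Let $Y$ equal $\sum_jP_j$ on $\Pi$ and zero elsewhere. Then $\|Y\|_{\max}=O(b^2)$. Since $|\Pi|\le dk^2$, also $\|Y\|_F=O(U)$.

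*The entries in $\Pi$.* The columns of $B$, $\bar B$ and $B^*$ have $\ell_1$ norm at most $kb$. Hence

$$\Big\|BB^\top-B^*B^{*\top}+\tfrac12\Delta\Delta^\top-\sum_jP_j\Big\|_1=O(kb)\|Q\|_1 .$$

Moreover $\Delta+\Delta^\top=Q+Q^\top$. By (7),

$$\langle Y,E+\tfrac12\Delta\Delta^\top\rangle=\|Y\|_F^2+O\Big(\rho+s+\frac s{kb}\Big)U^2 .$$

Apply $z^2\ge2yz-y^2$ entrywise. The entries in $\Pi$ contribute at least $\|Y\|_F^2-O(\rho+s+s/(kb))U^2$ to the first norm in (10).

*The diagonal.* The rows of $\Delta$ and $\bar\Delta$ have Euclidean norm $O(\rho)$. By (8),

$$\|\operatorname{diag}(\Delta\Delta^\top-\bar\Delta\bar\Delta^\top)\|_F=O(\rho)\|Q\|_F=O(\sqrt s)U.$$

With (5), the diagonal contributes at least $\frac14\|\operatorname{diag}\bar\Delta\bar\Delta^\top\|_F^2-O(\rho+\sqrt s)U^2$.

*The negative term.* The function $\Delta\mapsto\|\Delta\Delta^\top\|_F^2$ is the fourth power of the Schatten 4-norm, so it is convex [13]. Its gradient $4\Delta\Delta^\top\Delta$ has Frobenius norm $O(\rho U)$. Therefore

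$$\|\Delta\Delta^\top\|_F^2\le\|\bar\Delta\bar\Delta^\top\|_F^2+O(\sqrt s)U^2 .$$

*Counting short cycles.* Expand

$$\|\bar\Delta\bar\Delta^\top\|_F^2-\|\operatorname{diag}\bar\Delta\bar\Delta^\top\|_F^2=\sum_{i\ne i'}\sum_{j,l}\bar\Delta_{ij}\bar\Delta_{i'j}\bar\Delta_{il}\bar\Delta_{i'l}.$$

Nonzero terms with $j\ne l$ correspond to 4-cycles. The sum is thus at most $\sum_j\|\bar\Delta_j\|_2^4+8\operatorname{cyc}(G)b^4$.

Next, there are at most $dk+8\operatorname{cyc}(G)$ triples $(i,i',j)$ with $i,i'\in\mathsf{NE}_j$ and $(i,i')\notin\Pi$. Hence

$$\|Y\|_F^2\ge\sum_j\|P_j\|_F^2-O(dk+\operatorname{cyc}(G))b^4 .$$

Put $\phi_j=\|P_j\|_F^2-\frac14\|\bar\Delta_j\|_2^4$. Combining these estimates gives

$$\langle E,E+\Delta\Delta^\top\rangle\ge\sum_j\phi_j-O\Big(\xi+\sqrt s+\frac{s}{\rho\sqrt k}\Big)U^2.\tag{11}$$

**Step 5: An inequality at one node.** Fix $j$. Write $\bar B_{ij}=x_iB^*_{ij}$ for $i\in\mathsf{PA}_j$, where $x_i\in[0,1]$. Set

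$$p_r=\sum_{i\in\mathsf{PA}_j}x_i^r(B^*_{ij})^2\quad(r=0,1,2),\qquad c_j=\sum_{i\in\mathsf{CH}_j}\bar B_{ij}^2 .$$

Thus $c_j$ is the squared weight of the reversed parts of the edges leaving $j$. With $u=\bar B_j$ and $w=B^*_j$,

$$\tfrac12\phi_j=\langle uu^\top-ww^\top,\ u(u-w)^\top\rangle=(p_2+c_j)^2-(p_2+c_j)p_1+p_1(p_0-p_1).$$

Let $g=p_1-p_2$. Since $x_i\in[0,1]$, we have $0\le g\le p_0-p_1$. Therefore

$$\tfrac12\phi_j=c_j^2-c_jg+c_jp_2-p_2g+p_1(p_0-p_1)\ge c_j^2-c_jg+g^2\ge\tfrac34c_j^2 .$$

**Step 6: Conclusion.** By (9), (11) and Step 5,

$$\frac34\sum_jc_j^2+\frac\eta\rho sU^2\le O\Big(\xi+\sqrt s+\frac s{\rho\sqrt k}\Big)U^2 .$$

Since $1/(\rho\sqrt k)\le\xi\eta/\rho$, the last term is absorbed on the left. So is the middle term, up to $O(\xi)U^2$, because $O(\sqrt s)\le\frac{\eta}{4\rho}s+O(\rho/\eta)$. Hence $\sum_jc_j^2=O(\xi)U^2$ and $s=O(\xi)$. Skew-symmetry gives

$$\|\bar\Delta\|_F^2=2\sum_jc_j\le2\Big(d\sum_jc_j^2\Big)^{1/2}=O(\sqrt\xi)\rho^2d .$$

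The theorem follows from $\Delta=\bar\Delta+Q$ and (8). ∎

### Proof of Corollary 1

We use the following result [1, Corollary 3.12]. Let $M$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $\sigma_*$. If $\max_i\sum_j\mathbb EM_{ij}^2\le\sigma^2$, then

$$\mathbb P(\|M\|\ge3\sigma+t)\le p\,e^{-ct^2/\sigma_*^2}$$

for an absolute constant $c>0$.

Apply this to the symmetric dilation of the raw weight matrix, with $\sigma=t=a$ and $\sigma_*=a/\sqrt q$. That matrix has norm $O(a)$ with probability tending to one. For small $a$, the standard deviations of the variables in the raw units then differ by a factor of at most 3. Standardization therefore changes the spectral norm and each weight by a factor of at most 3.

By a Chernoff bound, all degrees are at most $2q$ with probability tending to one. Thus Assumption 1 holds with $\rho=c_1a$, and every true weight is at least $a/(12\sqrt q)$ in absolute value.

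Since $\mathbb E\operatorname{cyc}(G)\le q^3+q^4=o(dq^2)$ and $k\varepsilon\to0$ in probability, every stationary point has $\xi=2\sqrt\rho+o_P(1)$. Each entry misclassified by the threshold contributes at least $a^2/(576q)$ to $\|\Delta\|_F^2$. By Theorem 1 there are $O(a^{1/4})dq$ such entries. ∎

## C Proofs of Theorems 2 and 3

In this appendix, constants may depend on $k,\kappa,\lambda_2$. We choose $\tau\le1/10$ small first and $\delta_0$ afterwards. Recall that $b\le\delta^3$ and $b^2\le\delta\lambda_1$. We use Lemma 1 with $C=\hat\Sigma$. Appendix A, applied with $\rho=kb$, gives $\Omega^*=I+O(b^2)$ and $\|\hat\Sigma-I-A\|_{\max}=O(b^2)$.

For adjacent $i,j$, write

$$w_{ij}=|A_{ij}|,\qquad s_{ij}=\operatorname{sign}A_{ij},\qquad u_{ij}=s_{ij}B_{ij},\qquad x_{ij}=u_{ij}/w_{ij},\qquad \theta_{ij}=w_{ij}^2/b^2 .$$

Then $\theta_{ij}\in[\kappa^{-2},1]$. Let $\mathcal K$ be the set of matrices supported on the skeleton with $u_{ij}\ge0$ and $u_{ij}+u_{ji}\le w_{ij}$. Let $\mathcal K'\subset\mathcal K$ be the subset where also $u_{ij}+u_{ji}\ge w_{ij}-2\lambda_1$. On $\mathcal K'$ we have $x_{ji}=1-x_{ij}+O(\delta^2)$. For small $\delta_0$, the set $\mathcal K$ lies in the interior of the region $\|B\|_\diamond\le\tau$.

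### C.1 Stationary Points Are Fractional Orientations

Suppose $\|B\|_\diamond\le\tau$. Let $M=\|B\|_{\max}$, and let $M'$ be the largest absolute entry off the skeleton. By (1),

$$\Gamma_{ij}=\frac{B_{ij}-\hat\Sigma_{ij}+((\hat\Sigma-I)B)_{ij}}{v_j}+B_{ji}+\sum_{l\ge2}(B^l)_{ji}.\tag{12}$$

Since $v_j=1+O(\tau)$,

$$\Gamma_{ij}=B_{ij}+B_{ji}+O(b+\tau M).\tag{13}$$

If $M=O(b)$, then $\|(\hat\Sigma-I)B\|_{\max}=O(b^2)$. Separating entries on and off the skeleton shows that $\|B^2\|_{\max}$, $\|B_j\|_2^2$ and $|v_j-1|$ are all $O(b^2+\tau M')$. In that case,

$$\Gamma_{ij}=B_{ij}+B_{ji}-A_{ij}+O(b^2+\tau M').\tag{14}$$

On $\mathcal K$, it follows that $|\partial_{ij}f|=O(b^2)<\lambda_1$ off the skeleton. On the skeleton, the right derivative of $\mathcal S$ in $u_{ij}$ is

$$D_{ij}:=s_{ij}\partial_{ij}f+\lambda_1=u_{ij}+u_{ji}-w_{ij}+\lambda_1+O(b^2).\tag{15}$$

Next let $g=\max_{i\ne j}|\Gamma_{ij}|$. By (1), the off-diagonal entries of $RW$ are $O(g)$. So are its diagonal entries, because Lemma 1 gives $(RW)_{jj}=\sum_iB_{ij}(RW)_{ij}$. Multiplying by $W^{-1}$ and then using (2), we get

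$$\|R\|_{\max}=O(g),\qquad |\Gamma_{ij}-\Gamma_{ji}|=O(\tau g).\tag{16}$$

**Lemma 2.** *Every nearly stationary point with $\|B\|_\diamond\le\tau$ lies in $\mathcal K'$.*

*Proof.* For $i\ne j$ we have $B_{ji}^2\le H_{ji}\le2M^2$. Put $\Lambda=\lambda_1+\mu M+\lambda_2M^3$. Near stationarity gives $g\le5\Lambda$. It also gives, whenever $B_{ij}\ne0$,

$$-\operatorname{sign}(B_{ij})\Gamma_{ij}\ge\lambda_1/2+\mu|B_{ij}|+2\lambda_2|B_{ij}|B_{ji}^2.\tag{17}$$

Take an entry with $|B_{ij}|=M$. Since $\Lambda=O(b+\tau M)$, equation (13) gives $|B_{ij}+B_{ji}|=O(b+\tau M)$. If $M/b$ exceeded a large constant, $B_{ji}$ would have the opposite sign and size at least $M/2$. Then (17) would give $|\Gamma_{ij}-\Gamma_{ji}|\ge\Lambda/2$, contradicting (16) for small $\tau$. Hence $M=O(b)$ and $g\le2\lambda_1$.

By (16) and (17), no pair $B_{ij},B_{ji}$ now has opposite signs. If $M'>0$, then at an entry attaining it, (14) and (17) give

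$$-\lambda_1/2\ge M'-O(b^2+\tau M'),$$

which is impossible. So $M'=0$.

On the skeleton, (14) gives $B_{ij}+B_{ji}=A_{ij}+O(\lambda_1)$. Thus $u_{ij},u_{ji}\ge0$ and one of them is positive. Its derivative (15) is at most $\delta^2b^3$ in absolute value, so $u_{ij}+u_{ji}=w_{ij}-\lambda_1+O(b^2)$. ∎

### C.2 The Force on an Edge

For a true edge $i\to j$, define

$$F_{ij}=\frac{D_{ji}-D_{ij}}{w_{ij}b^2}.$$

It is positive when shifting weight toward the true direction lowers the score.

**Lemma 3.** *Suppose $\operatorname{cyc}(G)=0$ and $B\in\mathcal K'$. With $x=x_{ij}$,*

$$\begin{aligned}F_{ij}={}&\sum_{a\in\mathsf{PA}_j\setminus i}\theta_{aj}x_{aj}(1-xx_{aj})-x\sum_{a\in\mathsf{CH}_j}\theta_{aj}x_{aj}^2+(1-x)\sum_{a\in\mathsf{NE}_i\setminus j}\theta_{ai}x_{ai}^2\\&+(1-2x)\big(\delta-2\lambda_2\theta_{ij}x(1-x)\big)+O(\delta^2).\end{aligned}\tag{18}$$

*Proof.* By (14) and (16), $g$ and $\|R\|_{\max}$ are $O(\lambda_1)$. Lemma 1 gives

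$$R_{ii}=2(RB)_{ii}-(B^\top RB)_{ii}=O(\lambda_1b).$$

Since $v_j=1+O(b^2)$, identity (2) becomes

$$\Gamma_{ij}-\Gamma_{ji}=\sum_{a\in\mathsf{NE}_j\setminus i}R_{ia}B_{aj}-\sum_{a\in\mathsf{NE}_i\setminus j}R_{ja}B_{ai}+O(\delta^2b^3).$$

Let $T=B+B^\top$. Entrywise,

$$W^{-\top}\Omega W^{-1}=\Omega+T+T^2-BB^\top+O(b^3).$$

The same expansion holds for $\Sigma$, with $\Omega^*$, $A$ and $B^*$. Since $T-A=O(\lambda_1)$, distinct nonadjacent nodes satisfy

$$R_{ia}=(BB^\top-B^*B^{*\top})_{ia}+O(\delta^2b^2).$$

For $a\in\mathsf{NE}_j\setminus i$, the nodes $i$ and $a$ are nonadjacent and $j$ is their only common neighbor. Thus

$$R_{ia}=B_{ij}B_{aj}-B^*_{ij}B^*_{aj}+O(\delta^2b^2).$$

Similarly, $R_{ja}=B_{ji}B_{ai}+O(\delta^2b^2)$ for $a\in\mathsf{NE}_i\setminus j$, because $B^*_{ji}=0$. These give the three sums in (18).

The ridge and DAG penalties contribute $\mu u_{ij}+2\lambda_2u_{ij}u_{ji}^2+O(b^5)$ to $D_{ij}$. With $\mu=\delta b^2$, this gives the remaining term. ∎

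### C.3 Proof of Theorem 2(a)

By Lemma 2, $B\in\mathcal K'$. Put $t=\delta^{2/3}$. We show that $x_{ji}\le t$ for every true edge $i\to j$, by induction on $j$ in reverse topological order.

Assume the claim for the edges leaving $j$. Suppose that $J=\{i\in\mathsf{PA}_j:x_{ji}>t\}$ is nonempty. Write $z_a=\theta_{aj}x_{aj}$, choose $i\in J$ with the smallest $z_i$, and set

$$x=x_{ij},\qquad Z=\sum_{a\in\mathsf{PA}_j\setminus i}z_a .$$

Near stationarity gives $D_{ij}\ge-\delta^2b^3$. Since $u_{ji}>0$, it also gives $D_{ji}\le\delta^2b^3$. Hence $F_{ij}\le O(\delta^2)$.

In (18), the first sum is at least $(1-x)Z$, the second is $O(t^2)$ by induction, and the third term is nonnegative. Therefore

$$(1-x)\big[Z-2\lambda_2z_i(1-2x)\big]+\delta(1-2x)\le O(\delta^{4/3}).\tag{19}$$

Let $r=\min\{1,8/\kappa^2\}$ and $\zeta=z_i(1-2x)_+$. Then $\zeta\le\min\{z_i,1/8\}$. A parent $a\in J$ has $z_a\ge z_i$, and a parent $a\notin J$ has $z_a\ge(1-2t)/\kappa^2$. In both cases $z_a\ge(1-2t)r\zeta$. Thus

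$$Z\ge(m-1)(1-2t)r\zeta .$$

Since $2\lambda_2<(m-1)r$, the bracket in (19) is at least $cZ$ for a constant $c>0$, once $\delta_0$ is small.

If $x\le1/4$, the left side of (19) is at least $\delta/2$. If $x>1/4$, then $Z\ge1/(4\kappa^2)$ because $m\ge2$. Also $1-x\ge x_{ji}>t$, so the left side is at least $ct/(4\kappa^2)-\delta$. Both cases contradict (19) for small $\delta$.

Hence $x_{ji}\le t$ and $x_{ij}\ge1-2t$ on every true edge. This gives $\|B-B^*\|_{\max}\le2tb<b/(2\kappa)$. ∎

### C.4 Proof of Theorem 2(b) and (c)

**Lemma 4.** *On each skeleton edge, choose one of its two coordinates and impose on it a positive cap $x_{ij}\le\bar x_{ij}\le0.6$. Suppose that, at every point of $\mathcal K'$ obeying all caps, $x_{ij}=\bar x_{ij}$ implies $D_{ij}>D_{ji}$. Then $\mathcal K'$ contains an unconstrained local minimizer of $\mathcal S$ that obeys the caps.*

*Proof.* Minimize $\mathcal S$ over the compact set of points of $\mathcal K$ obeying the caps. By (15), the derivative in an uncapped coordinate is positive when $u_{ij}+u_{ji}=w_{ij}$, and negative when the sum is below $w_{ij}-2\lambda_1$. At the minimizer the sum therefore lies in $[w_{ij}-2\lambda_1,w_{ij})$. Each uncapped coordinate is then positive and has derivative zero.

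If a cap were attained, the hypothesis would let us reduce the score by lowering that coordinate. Thus only the sign and support constraints can be active.

Near the minimizer, $|\partial_{ij}f|<\lambda_1$ off the skeleton and $s_{ij}\partial_{ij}f<\lambda_1$ on it. Setting the off-skeleton entries and the negative $u_{ij}$ of a nearby matrix to zero therefore does not increase $\mathcal S$. So these constraints can also be dropped. ∎

**Part (b).** Let $j$ be the given node and $t=\delta^{2/3}$. Impose $\theta_{ij}x_{ij}\le t$ on the edges into $j$, and $x_{li}\le t$ on every other true edge $i\to l$.

Suppose the cap is attained on $i\to l$ with $l\ne j$. Node $l$ has another parent, so the first sum in (18) is at least a constant times $t$. Since $l$ is not a source, it is not a parent of $j$, and the second sum is $O(t^2)$. The third term is nonnegative and the fourth is at least $-\delta$. Thus $F_{il}>0$.

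Suppose the cap is attained on $i\to j$. The first sum is at most $(m-1)t$, and the second term is nonpositive. The third is $O(t^2)$, because the other neighbors of the source $i$ are children different from $j$. The fourth is $-2\lambda_2t+O(\delta)$. Thus

$$F_{ij}\le(m-1-2\lambda_2)t+O(\delta)<0 .$$

Lemma 4 gives the required local minimizer.

**Part (c).** Take $1\to3\leftarrow2$ and $3\to4$, with $\theta_{13}=\theta_{23}=1/8$ and $\theta_{34}=1$. Cap $x_{13}$ and $x_{23}$ at $t$. Cap $x_{34}$ at $0.6$ if $\lambda_2=0$, and at $1/4$ if $\lambda_2>0$.

At the cap of $x_{13}$ or $x_{23}$, the force is at most $t/8-0.16t+O(\delta)<0$. At the cap $x$ of $x_{34}$, it equals

$$(1-2x)\big(\delta-2\lambda_2x(1-x)\big)+O(t^2),$$

which is negative in both cases. Lemma 4 gives a local minimizer whose graph contains $3\to1$ and $3\to2$ in place of the v-structure. ∎

### C.5 Proof of Theorem 3

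**Part (a).** Fix an acyclic orientation. Minimize $\mathcal S$ over the face of $\mathcal K$ on which all entries opposing this orientation vanish. By (15), each remaining coordinate lies in $[w_{ij}-2\lambda_1,w_{ij})$.

Any sufficiently close acyclic matrix contains all these edges, so its opposing entries are zero. Setting its off-skeleton entries to zero does not increase the score and produces a point of the face. The minimizer is therefore locally optimal among acyclic matrices.

For least squares, the gradient is the numerator in (12), which equals $B_{ij}-A_{ij}+O(b^2)$ on $\mathcal K$. The same argument applies.

**Part (b).** Without the log-determinant, $\Gamma_{ij}$ is the first term of (12). At a stationary point its sign is opposite to that of $B_{ij}$ whenever $B_{ij}\ne0$. Its numerator is $B_{ij}+O(b)$, so $\|B\|_{\max}=O(b)$.

The numerator is then $B_{ij}-A_{ij}+O(b^2)$, while stationarity gives $|\Gamma_{ij}|\le2\lambda_1$. Hence $B_{ij}=A_{ij}+O(\lambda_1)$ for all $i\neq j$, and both directions of each edge survive the threshold. ∎

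## D Proof of Proposition 1

We use two standard facts [2, Chapter 10]. Suppose $\nabla f$ is $L$-Lipschitz on a convex set containing the iterates, and the step size is $\alpha\le1/L$. A proximal step $B\mapsto B^+$ lowers $\mathcal S$ by at least $\|B^+-B\|_F^2/(2\alpha)$. Moreover, $B^+$ satisfies the stationarity condition up to an error of Frobenius norm at most $2\|B^+-B\|_F/\alpha$.

**Part (a).** On $\mathcal B$ we have $v_j\ge1/3$ and $\|\hat\Sigma\|\le d$. The Hessians of the log-determinant and of $h$ are bounded by absolute constants. Hence $L=O(d+\lambda_2)$. The score varies by $O((1+\lambda_2)d)$ on $\mathcal B$, whose diameter is at most $2\rho\sqrt d$. With $\alpha=1/L$, the smallest gap among $T$ iterates is at most $\operatorname{poly}(d,\lambda_2)/\sqrt T$.

**Part (b).** Let $B\in\mathcal K$ and $\alpha\le1/2$. The off-skeleton entries remain zero because $|\partial_{ij}f|<\lambda_1$ there. On the skeleton, put $\sigma=w_{ij}-u_{ij}-u_{ji}\ge0$. By (15), we have $s_{ij}\partial_{ij}f<\lambda_1$ and $D_{ij}\ge-\sigma$. Therefore

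$$0\le u_{ij}^+=(u_{ij}-\alpha D_{ij})_+\le u_{ij}+\alpha\sigma .$$

So $B^+\in\mathcal K$, and all iterates started at zero stay in $\mathcal K$.

In the skeleton coordinates, $\sum_j\log v_j$ has a block-diagonal Hessian with bounded blocks of size at most $k$. Thus $L=O(1)$. By (15), the score varies by $O(db^2)$ on $\mathcal K$. Some iterate among the first $T$ therefore has stationarity error $O(b\sqrt{d/T})$. This is at most $\delta^2b^3$ for some $T=O(d(\delta b)^{-4})$. ∎
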